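# Minimum Probabilistic Finite State Machines and Partitions of Histories: Tight Bounds on the Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paulson and Griffin learn a unifilar probabilistic machine from a finite sequence by partitioning its length-$L$ histories into as few statistically homogeneous states as possible. We determine how many states it can cost to insist on a partition. If some $K$-state unifilar machine passes the same pairwise tests, the optimal partition has at most $(L+1)^K-L^K$ states. For every $K\ge3$ we construct binary sequences that admit such a machine and on which the partition has at least $(L/(48K^4))^{K-1}$ states. The worst case is therefore $\Theta(L^{K-1})$ for fixed $K\ge3$. For fixed $0<\epsilon<1$ and large $L$, a second construction has $n=2^L$ histories and a machine with $(\log n)^{O(1/\epsilon)}$ states, while the optimal partition has at least $n^{1-\epsilon}$. Both lower bounds are unconditional and hold for Pearson's test at any fixed level.

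## I. Introduction

A common way to model a sequence is to group its histories by the distribution of the next symbol. The Causal State Splitting and Reconstruction (CSSR) algorithm [2] does this greedily. Paulson and Griffin [1] observed that greedy grouping wastes states on finite data, and described examples in which the loss approaches a factor of $3/2$. They replaced it with an integer program, the Minimum State Deterministic pFSA (MSDpFSA) problem, and presented its solution as a minimum state machine for the data [1, Prop. III.1]. They also asked for bounds on its number of states in terms of properties of the input.

The program has three requirements. Histories sharing a state must pass a pairwise statistical test, transitions must be unifilar, and each history must belong to exactly one state. The third does not follow from the first two: a unifilar machine can be in different states after two occurrences of the same history. In this paper we measure the cost of this requirement.

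The distinction is an old one. Paull and Unger [3] minimized incompletely specified machines using overlapping sets of states. Zhang and Shell [4] showed by example that a minimum combinatorial filter need not come from an equivalence relation. Those works treat general transition structures, and we know of no earlier bounds on the gap for histories. Marzen and Crutchfield [5] discuss the cost of clustering histories of processes with infinite Markov order. Our comparison is between two models of one finite sample, both subject to the same tests.

The closest techniques concern automata whose state is determined by the last $L$ symbols [6], and in particular the sliding window algorithms of Ganardi, Hucke, König, Lohrey and Mamouras [7]. We borrow from [7] the device of counting the sequences of residuals of the suffixes of a window. There the output on every window is prescribed. Here an ambiguous history may be grouped in many ways, and a lower bound must hold for all of them.

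We show that if a $K$-state unifilar machine passes the pairwise tests, the optimum of MSDpFSA is at most $K(L+1)^{K-1}$ (Section III). Our main result is that the exponent $K-1$ is attained for every $K\ge3$, already on two symbols (Section IV). We then give binary sequences on which the program retains $n^{1-\epsilon}$ states for its $n$ histories, although polylogarithmically many suffice (Section V). In both constructions the small machine also predicts the count of every word of length $L+1$ to within three occurrences. Thus the minimality in [1] holds only among partitions, and improving the solver cannot remove the gap.

## II. Notation and Preliminaries

Let $\mathbf y$ be a sequence over a finite alphabet, let $L\ge1$, and let $\#(x)$ count the occurrences of the word $x$ in $\mathbf y$. The *histories* are the words of length $L$ that occur in $\mathbf y$. For a history $w$ and a symbol $\sigma$, the *shift* $w*\sigma$ consists of the last $L$ symbols of $w\sigma$.

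A statistical test declares certain pairs of histories *compatible*. Our upper bound allows any test. Our examples use the alphabet $\{a,b\}$ and Pearson's test with an arbitrary fixed critical value $\tau>0$. Put $n_u=\#(ua)+\#(ub)$ and $\hat p_u=\#(ub)/n_u$. Then $u$ and $v$ are compatible when

$$
X^2(u,v)=\frac{n_un_v}{n_u+n_v}\cdot\frac{(\hat p_u-\hat p_v)^2}{\bar p(1-\bar p)}\le\tau,
\qquad \bar p=\frac{n_u\hat p_u+n_v\hat p_v}{n_u+n_v}.
$$

**Definition 1 (Closed partition).** A partition of the histories is *closed* if, whenever $u$ and $v$ share a class,

1. $u$ and $v$ are compatible, and
2. for every $\sigma$, the shifts $u*\sigma$ and $v*\sigma$ share a class if both are histories.

We write $P(\mathbf y,L)$ for the least number of classes in a closed partition. This is the optimal value of MSDpFSA.

A *unifilar machine* has a finite state set $Q$, emission probabilities $\Pr(\sigma\mid q)$, and a single successor $q\sigma$ whenever $\Pr(\sigma\mid q)>0$. Words act on states from left to right. The *image* $Qx$ is the set of states in which the machine can be after emitting $x$. Note that $Qxx'\subseteq Qx'$.

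**Definition 2 (Fitting machine).** A unifilar machine *fits* $(\mathbf y,L)$ if every history has a nonempty image, and any two histories with intersecting images are compatible. It *reproduces* $(\mathbf y,L)$ if, when started in a stationary distribution,

$$
\bigl|\#(x)-(|\mathbf y|-L)\Pr(x)\bigr|<3\quad\text{for every word $x$ of length $L+1$.}
$$

*Remark 1.* Fitting is the statistical requirement of [1]: histories that can lead to the same state must pass the test. If all words of length $L+1$ occur, the classes of a closed partition are the states of a fitting machine in which every history has an image of size one.

### A. A Small Example

Let $L=3$ and $\tau=3.84$, corresponding to level $0.05$. The counts below are balanced at every vertex of the de Bruijn graph, so an Eulerian circuit gives a sequence of length $694$ with these counts.

| $w$ | $aaa$ | $aab$ | $aba$ | $abb$ | $baa$ | $bab$ | $bba$ | $bbb$ |
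|---|---|---|---|---|---|---|---|---|
| $\#(wa)$ | 40 | 36 | 36 | 36 | 36 | 24 | 54 | 54 |
| $\#(wb)$ | 36 | 54 | 24 | 54 | 54 | 36 | 36 | 81 |
| $Qw$ | $\{0,1\}$ | $\{1\}$ | $\{0\}$ | $\{1\}$ | $\{1\}$ | $\{1\}$ | $\{0\}$ | $\{1\}$ |

The last row refers to a two-state machine in which $a$ exchanges the states and $b$ leads to state $1$. It emits $b$ with probability $0.4$ in state $0$ and $0.6$ in state $1$. Pairs with disjoint images have $X^2\ge4.8$, and all other pairs have $X^2<3.2$. So this machine fits.

Suppose a closed partition had two classes. The five histories with image $\{1\}$ would share one class, and $aba$ would lie in the other. Shifting $baa$ and $aab$ by $a$ puts $aaa$ with $aba$. Shifting this new pair by $a$ puts $aaa$ with $baa$, a contradiction. Hence $P(\mathbf y,3)\ge3$.

## III. Bounding the Number of States

**Theorem III.1.** *For any alphabet and any test, if a $K$-state unifilar machine fits $(\mathbf y,L)$, then*

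$$
P(\mathbf y,L)\le(L+1)^K-L^K\le K(L+1)^{K-1}.
$$

*Proof.* Let $S_j(w)$ be the image of the length-$j$ suffix of the history $w$. Then

$$
Q=S_0(w)\supseteq S_1(w)\supseteq\dots\supseteq S_L(w)\ne\emptyset .
$$

Group the histories by this chain. Two histories in one class have the same nonempty image, so they are compatible. The partition is closed because $S_j(w*\sigma)=S_{j-1}(w)\sigma$ for $j\ge1$.

The chain is determined by the function $q\mapsto\max\{j:q\in S_j(w)\}$. This function takes values in $\{0,\dots,L\}$ and attains $L$. There are $(L+1)^K-L^K$ such functions. ∎

## IV. State Explosion with the Integer Program

We show that the exponent in Theorem III.1 is sharp. The argument has three parts: (i) we turn an automaton with labelled states into a sample, (ii) we give a way to certify that a partition has many classes, and (iii) we apply both to one family of automata.

### A. From Automata to Samples

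Consider a complete deterministic automaton over $\{a,b\}$ with a labelling $\omega:Q\to\{0,1\}$. A word $w$ is *$i$-pure* if every state in $Qw$ has label $i$. Two words are *opposed* if one is $0$-pure and the other is $1$-pure.

**Proposition IV.1.** *Suppose the automaton is strongly connected. For every $L\ge1$ and $\tau>0$ there are positive emission probabilities and a sequence $\mathbf y$ such that:*

1. *every word of length $L+1$ occurs in $\mathbf y$;*
2. *two histories are incompatible if and only if they are opposed;*
3. *the resulting machine fits and reproduces $(\mathbf y,L)$.*

*Proof.* Set $\Pr(b\mid q)=\frac12+\eta\,\omega(q)$, and let $\eta>0$ tend to zero with everything else fixed. The chain on $Q$ is irreducible, also at $\eta=0$. Its stationary distribution therefore tends to a positive distribution $\pi$. For every word $w$ of length $L$,

$$
\Pr(w)\to2^{-L},\qquad \Pr(b\mid w)=\tfrac12+\eta\beta(w)+o(\eta),\qquad
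\beta(w)=\sum_q\pi(q)\,\omega(qw).
$$

For $i\in\{0,1\}$ we have $\beta(w)=i$ exactly when $w$ is $i$-pure. Thus $(\beta(u)-\beta(v))^2$ equals $1$ for opposed pairs and is at most some $\gamma<1$ for all other pairs. Choose $\lambda$ with $\gamma\lambda<\tau<\lambda$, and put $N=\lambda2^{L-1}/\eta^2$.

By stationarity, the numbers $N\Pr(x)$ with $|x|=L+1$ form a circulation on the de Bruijn graph. By integrality of network flows, each can be rounded up or down so that the result is still a circulation. For small $\eta$ all the rounded values are positive. An Eulerian circuit then spells a sequence $\mathbf y$ with exactly these counts, which proves the first claim.

For this sequence, $n_w=(1+o(1))\lambda/(2\eta^2)$ and $\hat p_w=\frac12+\eta\beta(w)+o(\eta)$. Hence

$$
X^2(u,v)\to\lambda(\beta(u)-\beta(v))^2,
$$

which proves the second claim for small $\eta$. Opposed words have disjoint images, so the machine fits.

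Finally, $|\mathbf y|-L$ differs from $N$ by less than $2^{L+1}$. The error in Definition 2 is therefore less than $1+2^{L+1}\Pr(x)$, which tends to $2$. ∎

### B. Separated Words

Fix a sample from Proposition IV.1 and a closed partition of its histories. Let $f(w)=1$ if the class of $w$ contains a $1$-pure history, and let $f(w)=0$ otherwise. Then $f$ is constant on classes, and

$$
f(w)=i\quad\text{whenever the history $w$ is $i$-pure.}\tag{1}
$$

For $|s|\le L$, the *row* of $s$ is the function $F_s(t)=f(st)$ on words $t$ of length $L-|s|$. Two words of the same length, at most $L$, are *separated* if they have suffixes of equal length with different rows. Prepending words of equal length preserves separation, as long as the total length is at most $L$.

**Proposition IV.2.** *The number of classes is at least the size of any set of pairwise separated words.*

*Proof.* Extend each word on the left to length $L$. Suppose that $xs$ and $x's'$ share a class and $|s|=|s'|$. Shifting both by a word $t$ of length $L-|s|$ shows that $st$ and $s't$ share a class. Hence $F_s=F_{s'}$. Separated words therefore extend to histories in different classes. ∎

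### C. The Lower Bound

We use Černý's automaton [8] with $K\ge3$ states. Its state set is $\mathbb Z_K$. The symbol $a$ adds $1$, while $b$ sends $0$ to $1$ and fixes the other states. We label state $0$ by $1$ and all other states by $0$.

Let $D=2K^2$, and call a word of length $D$ a *block*. The block $e=a^D$ acts as the identity.

**Proposition IV.3.** *In this automaton:*

1. *If $|Qs|\ge2$ and $z\in Qs$, some block $\kappa$ satisfies $Q\kappa s=Qs\setminus\{z\}$.*
2. *For any states $z,p,p'$, not necessarily distinct, and any $\ell\ge D$, some word of length $\ell$ sends $z$ to $p$ and every other state to $p'$.*

*Proof.* For $0\le i<K$, the word $c_i=a^{K-i}ba^i$ has length $K+1$. It sends $i$ to $i+1$ and fixes all other states. We read its subscript modulo $K$. Since $bb$ acts as $b$, a word containing $b$ can be lengthened by any amount without changing its action.

The preimage of a cyclic interval under $a$ or $b$ is a cyclic interval. In the first claim, the states that $s$ sends to $z$ therefore form a nonempty proper interval $\{i,\dots,j\}$. The word $c_i\cdots c_j$ moves this interval to $j+1$ and fixes its complement. Lengthening it to a block gives $\kappa$.

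For the second claim, choose $m\in\{1,\dots,K\}$ congruent to $p-p'$. First apply $c_{z+1}\cdots c_{z+K-2}$, which fixes $z$ and sends all other states to $z-1$. Next apply the $m-1$ words $c_z,\dots,c_{z+m-2}$, which move $z$ to $z+m-1$ and fix $z-1$. Finish with the power of $a$ that sends $z-1$ to $p'$. The resulting word contains $b$ and has length at most $(2K-3)(K+1)+K-1<D$. ∎

We can now prove the main result.

**Theorem IV.4.** *For every $K\ge3$, $L\ge1$ and $\tau>0$ there is a binary sequence $\mathbf y$, containing every word of length $L+1$, such that a $K$-state unifilar machine fits and reproduces $(\mathbf y,L)$, while*

$$
P(\mathbf y,L)\ge\left(\frac{L}{48K^4}\right)^{K-1}.
$$

The idea is to make the partition remember the $K-1$ positions at which the image of a suffix loses a state. The partition could try to ignore such a loss, for example by taking a majority vote over the image. Step 2 below shows that ignoring a loss forces it to remember many other bits.

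*Proof.* Apply Proposition IV.1 to Černý's automaton, and fix any closed partition. Put $T=\lfloor L/(4D)\rfloor$ and $d=K-2$. If $T<2$ the claimed bound is below $1$, so assume $T\ge2$. The separated words we construct have at most $3T+1$ blocks, and hence length at most $L-D$.

Say that $x$ *simulates* the state $z$ if $F_x(t)=\omega(zt)$ for all $t$ of length $L-|x|$. We use three facts.

- (a) If $Qx=\{z\}$, then $x$ simulates $z$. This follows from (1).
- (b) If $x$ simulates $z$ and $|xx'|\le L$, then $xx'$ simulates $zx'$.
- (c) Words of equal length at most $L-D$ that simulate different states have different rows. Indeed, Proposition IV.3(2) gives a word $t$ of the required length that sends one state to $0$ and the other to $1$.

Call a concatenation $s$ of fewer than $T$ blocks *stuck* if $|Qs|\ge3$ and

$$
F_{\kappa s}=F_{es}\quad\text{for every block $\kappa$ with }|Q\kappa s|=|Qs|-1 .
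$$

Let $R$ be the least number of blocks in a stuck word, possibly zero. If no word is stuck, let $R=T$.

*Step 1: before any word is stuck.* Start with the set containing the empty word, and repeat the following $R$ times. Replace each word $s$ by $es$. If $|Qs|\ge3$, also add a word $\kappa s$, where $\kappa$ is a block with $|Q\kappa s|=|Qs|-1$ and $F_{\kappa s}\ne F_{es}$. Such a block exists because $s$ has fewer than $R$ blocks.

The resulting set $Y_1$ is pairwise separated, and each member has an image of size at least two. There is one member for each choice of at most $d$ rounds in which to shrink the image. Therefore

$$
|Y_1|=\sum_{i\le d}\binom Ri\ge\max(1,R/d)^d\ge\left(\frac{R+2}{3d}\right)^d .
$$

*Step 2: using a stuck word.* Put $J=\lfloor T/(R+2)\rfloor$. We construct a pairwise separated set $Y_2$ of size $2^J|Y_1|$ whose members still have images of size at least two. If $J=0$, take $Y_2=Y_1$. Otherwise $R<T$, so there is a stuck word $s$ with $R$ blocks.

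Choose states $p_0,p_1$ such that $z_0=p_0s$ and $z_1=p_1s$ differ. For $i\in\{0,1\}$, let $g_i$ be a block that sends $z_{1-i}$ to $p_{1-i}$ and all other states to $p_i$. Define

$$
u_i=e\,s\,g_i .
$$

Each $u_i$ has $R+2$ blocks and fixes both $p_0$ and $p_1$.

Nevertheless, $u_i$ simulates $p_i$. To see this, take a block $\kappa$ with $Q\kappa s=Qs\setminus\{z_{1-i}\}$. The word $\kappa sg_i$ has image $\{p_i\}$, so it simulates $p_i$ by (a). Since $s$ is stuck, $F_{\kappa s}=F_{es}$, and so $u_i$ has the same row as $\kappa sg_i$.

For each $x\in Y_1$, choose states $q_0,q_1$ with $q_0x\ne q_1x$, and a block $h_x$ that sends $p_0$ to $q_0$ and $p_1$ to $q_1$. Let

$$
Y_2=\{\,u_{i_J}\cdots u_{i_1}h_x\,x\;:\;x\in Y_1,\ i_1,\dots,i_J\in\{0,1\}\,\}.
$$

The image of each such word contains $q_0x$ and $q_1x$. Words with different $x$ are separated. For two words with the same $x$, take an index $j$ at which they differ. By (b), the suffix $u_{i_j}\cdots u_{i_1}h_xx$ simulates $q_{i_j}x$. The two suffixes thus simulate different states, and (c) separates the words.

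*Step 3: the last loss of a state.* Fix $x\in Y_2$ and $0\le j<T$. Proposition IV.3(2) provides a block that sends all of $Q$ to any chosen state. Since $|Qx|\ge2$, there are blocks $\rho,\rho'$ for which $\rho e^jx$ and $\rho'e^jx$ have different one-element images. Their rows differ by (a) and (c). One of the two blocks, call it $\rho_{j,x}$, therefore satisfies

$$
F_{\rho_{j,x}e^jx}\ne F_{e^{j+1}x}.\tag{2}
$$

The $T|Y_2|$ words $e^{T-1-j}\rho_{j,x}e^jx$ are pairwise separated. For different $x$ this is inherited from $Y_2$. For the same $x$ and $j<j'$, the two words have the suffixes appearing in (2).

*Counting.* The inequality $2^\xi\ge\xi$ gives

$$
2^J\ge\tfrac12\,2^{T/(R+2)}\ge\tfrac12\left(\frac{T}{d(R+2)}\right)^d.
$$

By Proposition IV.2, the number of classes is at least

$$
T\,2^J|Y_1|\ \ge\ \frac T2\left(\frac{T}{3d^2}\right)^d\ \ge\ \left(\frac{T}{3K^2}\right)^{K-1}.
$$

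Since $T\ge L/(8D)=L/(16K^2)$, the theorem follows. ∎

**Corollary IV.5.** *Fix $\tau>0$, and let $G(K,L)$ be the maximum of $P(\mathbf y,L)$ over binary sequences fitted by a $K$-state unifilar machine. For fixed $K\ge3$,*

$$
G(K,L)=\Theta(L^{K-1}).
$$

*Moreover, $\log G(K,L)=\Theta(K\log L)$ uniformly for $K\ge3$ and $L\ge48K^5$.*

*Proof.* Combine Theorems III.1 and IV.4. In the second range, $L/(48K^4)\ge\max\{3,(L/48)^{1/5}\}$. ∎

*Remark 2.* These samples are statistically simple. The $1$-pure histories are pairwise compatible, and so are the remaining ones. The non-unifilar program of [1] therefore has optimum at most two.

## V. Samples That Partitions Barely Compress

The bound of Theorem IV.4 is large compared with $K$, but small compared with the number $n=2^L$ of histories. In this section we force the optimum close to $n$.

We need a peeling argument. Its idea is familiar from the thick sets of Raz and McKenzie [9] and from the work of Daniely and Shalev-Shwartz on multiclass learning [10].

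**Proposition V.1.** *Let $\Sigma$ and $I$ be finite nonempty sets, and suppose no two members of $Z\subseteq\Sigma^I$ differ in every coordinate. Then one can assign a coordinate $i(z)$ to each $z\in Z$ so that $z$ is determined by $i(z)$ and its restriction to $I\setminus\{i(z)\}$.*

*Proof.* Every nonempty $Z'\subseteq Z$ has a member $z$ and a coordinate $i$ such that no other member of $Z'$ agrees with $z$ outside $i$. Otherwise we could start at any member and change each coordinate in turn while staying in $Z'$. The last member would differ from the first everywhere.

Starting from $Z$, repeatedly remove such a member $z$ and set $i(z)=i$. If $z$ is removed before $z'$, they disagree somewhere outside $i(z)$. This proves the claim. ∎

**Theorem V.2.** *Fix $0<\epsilon<1$ and $\tau>0$. For every sufficiently large $L$ there is a binary sequence $\mathbf y$, containing every word of length $L+1$, such that a unifilar machine with at most $L^{16/\epsilon}$ states fits and reproduces $(\mathbf y,L)$, while*

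$$
P(\mathbf y,L)\ge2^{(1-\epsilon)L}.
$$

*Proof.* We describe an automaton driven by instructions, encode the instructions in binary, and then count separated words.

*The instructions.* Put $m=\lceil5/\epsilon\rceil$, and let $r$ be a large integer chosen below. Let $\Sigma$ be the set of strings of $m$ digits from $\{0,\dots,r^2-1\}$. A *core state* is a pair $(i,v)\in\{1,\dots,r\}\times\Sigma$. Its label is $1$ exactly when $v=1^m$. There are four kinds of instruction.

- **Rotate** decreases $i$ by one, cyclically.
- **Write**$(c)$ drops the first digit of $v$ and appends $c$. It acts only if $i=1$.
- **Test**$(j,c)$ replaces $v$ by $1^m$ if its $j$th digit is $c$, and by $0^m$ otherwise. It acts only if $i=1$.
- **Skip**$(j,k)$, for $2\le k\le r$ and $1\le j\le k$, replaces $i$ by the $\min(i,k-1)$-th smallest element of $\{1,\dots,k\}\setminus\{j\}$.

There are at most $(m+3)r^2$ instructions.

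*The binary encoding.* We use a standard non-overlapping code. Let $B$ be the least positive integer with $2^B/(32B)\ge(m+3)r^2$, so that $B=(2+o(1))\log_2r$. Put $h=\lceil\log_2B\rceil+1$. Consider the words $a^hbxb$ of length $B$ in which $x$ does not contain $a^h$. By a union bound their number is at least

$$
2^{B-h-2}(1-B2^{-h})\ge2^B/(32B).
$$

Assign a different one to each instruction. Every codeword ends in $b$ and contains $a^h$ only at its start. Hence no nonempty proper prefix of a codeword is a suffix of a codeword.

The binary automaton stores a core state and the last $B$ symbols, and carries the label of its core state. Whenever a new symbol completes a codeword, it executes the corresponding instruction. From any state, reading a codeword executes exactly that instruction. Further copies of $b$ after a codeword execute nothing.

Restrict this automaton to a strongly connected component with no outgoing transitions. Pure words remain pure. Choose $r$ as large as possible subject to $r(m+4)B\le L$, so that

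$$
L=(2m+8+o(1))\,r\log_2r.\tag{3}
$$

For large $L$ the number of states is at most $r^{2m+1}2^B\le L^{2m+4}\le L^{16/\epsilon}$. Apply Proposition IV.1 and fix any closed partition. From now on we identify instructions with their codewords.

*The words.* For $x\in\Sigma^r$, form $s_r(x)$ by writing the $m$ digits of $x_i$ and then rotating, for $i=1,\dots,r$. This word sends each core state $(i,v)$ to $(i,x_i)$. Put $I_r(x)=\{1,\dots,r\}$.

We will define words $s_k(x)$ and sets $I_k(x)=\{i_1<\dots<i_k\}$ for $k=r-1,\dots,1$. The invariant is that $s_k(x)$ sends $(i,v)$ to $(i',x_{i'})$, where $i'=i_{\min(i,k)}$. Prepending Skip$(j,k)$ to $s_k(x)$ gives a word with the same property for $I_k(x)\setminus\{i_j\}$. We may therefore delete any chosen coordinate at each stage.

Suppose $I_k(x)=I_k(x')=I$, and $x,x'$ differ at every coordinate of $I$. We claim that

$$
F_{s_k(x)}\ne F_{s_k(x')}.\tag{4}
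$$

For $i=1,\dots,r$, append one test and one rotation to both words. When $i\in I$, choose a test that $x_i$ passes and $x'_i$ fails. The first word becomes $1$-pure and the second becomes $0$-pure. Each has fewer than $r(m+4)$ instructions. Appending copies of $b$ to reach length $L$ and using (1) proves (4).

*Choosing the deletions.* The *record* of $x$ at stage $k$ consists of the sets $I_r(x),\dots,I_k(x)$ and the rows of $s_r(x),\dots,s_k(x)$. We arrange that $x$ is determined by this record together with its restriction to $I_k(x)$. This is immediate for $k=r$.

Suppose it holds at stage $k\ge2$. Fix a record with last set $I$, and let $Z$ consist of the restrictions to $I$ of the vectors with this record. By (4), no two members of $Z$ differ everywhere. For each of these vectors, delete the coordinate assigned to its restriction by Proposition V.1. The new record reveals the old record and the deleted coordinate. Together with the remaining coordinates, it determines the restriction to $I$, and hence $x$.

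At stage $1$, (4) shows that vectors with the same record agree on the remaining coordinate. All $|\Sigma|^r$ vectors therefore have different records.

There are at most $r!$ deletion orders, so at least $|\Sigma|^r/r!$ vectors share one order. Their sequences of rows must differ, which means that their words $s_1(x)$ are pairwise separated. By Proposition IV.2 and (3),

$$
\log_2P(\mathbf y,L)\ge(2m-1)\,r\log_2r=\left(1-\frac{9}{2m+8}-o(1)\right)L .
$$

Since $9/(2m+8)<\epsilon$, the theorem follows. ∎

*Remark 3.* By Theorem III.1, any machine fitting these samples has at least $(1-\epsilon)L/\log_2(L+1)$ states. The machine size in Theorem V.2 is thus optimal up to the degree of the polynomial.

## VI. Conclusion and Future Directions

We have shown that, for fixed $K\ge3$, assigning each history to one state turns a $K$-state fitting machine into one with $\Theta(L^{K-1})$ states in the worst case. When $K$ may grow polynomially with $L$, the optimal partition can have $2^{(1-\epsilon)L}$ states. The lower bounds apply to every algorithm that returns a feasible solution of MSDpFSA, whatever its running time. A method that seeks the smallest fitting machine must allow the sets of histories to overlap, as in [3], [4].

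Two questions remain. For fixed $K$, our bounds leave the coefficient of $L^{K-1}$ between $(48K^4)^{1-K}$ and $K$. In addition, our samples are worst-case constructions whose length is chosen to suit the test. It would be useful to know the size of the gap for a random sample of a given length from a $K$-state source.
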